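# The Price of Patience in Departing Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In departing bandits, a recommender serves a stream of users of hidden types, and a user who does not click may leave for good. Ben-Porat et al. (2022) obtained $\tilde O(\sqrt T)$ regret over $T$ users for one type, and for two types and two categories when every no-click ends the session. We determine how far these guarantees can be extended. Suppose there are $K$ categories and $M$ types, click probabilities are at most $1-\epsilon$, and a no-click causes departure with probability at least $\lambda$. For every fixed $K\ge2$, we prove that the minimax regret is, up to logarithmic factors,
$$\frac1{\epsilon\lambda}\sqrt{T\cdot\min\{M,\ \lambda^{-K/2},\ T\}}.$$
Thus a diverse population of patient users costs a factor $\lambda^{-K/4}$ beyond the length of a session. For such populations we also locate the limits of running UCB over policies. Learning from returns alone raises the factor to $\lambda^{-K/2}$, which is again tight, and any candidate set fixed in advance needs $\exp(\Omega(\lambda^{-K/2}))$ policies to avoid linear regret.

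## 1 Introduction

A recommender system (RS) that meets an anonymous user has to learn her tastes during the session, and each poor recommendation may end that session. The *departing bandits* model of Ben-Porat, Cohen, Leqi, Lipton and Mansour (2022) captures this tension. Every user has a hidden type. The type determines how likely she is to click on each category, and how likely she is to leave if she does not.

Ben-Porat et al. prove $\tilde O(\sqrt T)$ regret in two cases: a single type, and two types with two categories and immediate departure. In both, they identify a short list of candidate policies and run a UCB algorithm on the returns of these policies. They leave uncertain departure with several types open. They also note that their planner for many types does not supply a short list.

To see what changes in general, consider two news sites with equally long sessions. Readers of the first site click on almost everything, but leave at the first article they dislike. Readers of the second site often skip articles, but are patient and rarely leave. A session on the first site contains one no-click, so it reveals little more than the order of magnitude of one no-click probability. A session on the second site contains about $1/\lambda$ no-clicks, and reveals the click odds of all $K$ categories to relative accuracy about $\sqrt\lambda$. An RS that knows the population can then recognize about $\lambda^{-K/2}$ groups of readers and retain each with a different category. A learner has to discover what retains each group, and it sees only one departure per reader.

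We show that this effect determines the minimax regret. Write $L=1/(\epsilon\lambda)$, which bounds the expected length of a session, and $N=\min\{M,\lambda^{-K/2}\}$. For every fixed $K\ge 2$ we prove the following.

1. The minimax regret is $\tilde\Theta(L\min\{T,\sqrt{NT}\})$.
2. A learner that retains only the return of each user suffers $\Omega(L\min\{T,N\sqrt T\})$. This is tight up to logarithms when $M\ge\lambda^{-K/2}$.
3. A learner confined to a fixed list of policies suffers $\Omega(LT)$ unless the list has $e^{\Omega(N)}$ members.

For two categories, an unrestricted population and large $T$, the first two rates are $\epsilon^{-1}\lambda^{-3/2}\sqrt T$ and $\epsilon^{-1}\lambda^{-2}\sqrt T$. Our upper bounds hide a factor $\log^{O(K)}(KLT)$. They concern regret only, and we make no claim about running time.

Section 2 defines the problem and gives an example. Section 3 presents the learning framework behind our upper bounds. Section 4 proves the three lower bounds from one family of instances, and Section 5 matches the first two. Proofs not given in the text appear in the appendix.

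### 1.1 Related Work

The closest work is that of Ben-Porat et al. (2022). Keinan and Ben-Porat (2025) allow any number of types and categories, but study planning with known parameters and immediate departure. Cao et al. (2020) learn under user abandonment without hidden types. We know of no earlier lower bound for departing bandits beyond the classical one for multi-armed bandits (MABs).

Departing bandits are latent MDPs with a live state and an absorbing state. For general latent MDPs, the sample complexity is exponential in $M$ (Kwon et al. 2021, 2024). For latent MABs with a fixed horizon $H$, Kwon et al. (2022) obtain a bound that is polynomial in the number of arms and exponential in $\min\{M,H\}$. We treat the complementary regime of few arms, many types and long sessions. Rimon, Tamar and Adler (2022) learn Bayes-optimal policies from sampled tasks whose parameters are observed, whereas our types are never observed.

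One can also regard the click and no-click counts as the state of a tabular MDP. Standard algorithms (Azar, Osband and Munos 2017) then give $\sqrt T$ regret for fixed $K$, with a factor $(L/\lambda)^{K/2}$ coming from the number of states. Our contribution is the optimal dependence on $\epsilon$, $\lambda$ and $M$.

Several of our tools are borrowed. The change of measure in Section 4 follows Auer et al. (2002), and the gap between our first two rates parallels the gap between semi-bandit and bandit feedback (Audibert, Bubeck and Lugosi 2014). Section 3 combines linear UCB (Abbasi-Yadkori, Pál and Szepesvári 2011), least-squares confidence sets (Russo and Van Roy 2013) and barycentric spanners (Awerbuch and Kleinberg 2008). Polynomial approximation at the scale of sampling noise is familiar from mixture estimation (Han, Jiao and Weissman 2018; Vinayak et al. 2019), and we apply it to sessions that are adaptive and censored by departure. Lemma 10 is a coverability statement in the sense of Xie et al. (2023).

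## 2 Departing Bandits with Patient Users

Fix $K\ge2$, $M\ge1$, $\epsilon\in(0,1/2]$ and $\lambda\in(0,1]$. An *instance* consists of a prior $\mathbf q$ over at most $M$ types and, for each category $a\in[K]$ and type $x$, parameters
$$P_{a,x}\in(0,1-\epsilon],\qquad \Lambda_{a,x}\in[\lambda,1].$$
Users $t=1,\dots,T$ arrive with independent hidden types drawn from $\mathbf q$. When a user of type $x$ is recommended category $a$, she *clicks* with probability $P_{a,x}$, *departs* with probability $D_{a,x}=(1-P_{a,x})\Lambda_{a,x}$, and otherwise *skips*. The RS observes the response, and the session continues until she departs.

A *policy* $\pi$ maps the history of the current session to a category. Its *return* $V^\pi$ is the number of clicks in the session. Since $D_{a,x}\ge1/L$ for $L=1/(\epsilon\lambda)$, every policy has $\mathbb E[V^\pi]\le L$. Let $\pi^*$ maximize the expected return.

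A learner knows $K,M,\epsilon,\lambda$ and $T$. It chooses a policy $\pi_t$ for user $t$, possibly at random, based on the earlier sessions. Its expected regret is
$$\mathbb E[R_T]=T\,\mathbb E[V^{\pi^*}]-\sum_{t=1}^T\mathbb E[V^{\pi_t}].$$
The learner is *return-only* if $\pi_t$ depends on earlier sessions only through their policies and returns. The policies themselves may still react to every click. The UCB algorithm of Ben-Porat et al. is return-only.

We write $\mathrm{kl}$ for the divergence between Bernoulli distributions, and often use $\mathrm{kl}(p'\|p)\le(p'-p)^2/(p(1-p))$.

### 2.1 Example

Take $K=2$, a small $\lambda$, and four types $x\in\{0,1\}^2$. The parameters of category $a$ depend on the bit $x_a$ as follows.

| | $P_{a,x}$ | $\Lambda_{a,x}$ | $P_{a,x}/D_{a,x}$ |
|---|---|---|---|
| $x_a=0$ | $1/3$ | $\lambda$ | $1/(2\lambda)$ |
| $x_a=1$ | $3/7$ | $3\lambda/2$ | $1/(2\lambda)$ |

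Every category earns the same number of clicks per departure from every type. All policies therefore have the same expected return, and identifying a user's type from her clicks is free.

Now give each type a secret favorite category, and raise its departure probability on the other category by a factor $1+\eta$. An informed RS identifies the type and then recommends its favorite. A learner can identify the type just as easily, but the click probabilities say nothing about the favorite. Finding it takes about $1/\eta^2$ departures of each type. Section 4 fits order $\lambda^{-K/2}$ types into this construction.

## 3 UCB Policy for Additive Returns

We will split the return into many observable components, each nearly linear in known features of the policy. This section gives an algorithm whose regret on a component scales with the square root of that component's largest mean.

Let $\Pi$ and $A$ be finite sets. Playing $\pi\in\Pi$ reveals a fresh random vector $(Y_c)_{c\in A}\in[0,1]^A$ with means $v_c(\pi)$. The coordinates may be dependent. The learner knows numbers $\nu_c\in[1/T,1]$ and features $\phi_c:\Pi\to\mathbb R^d$ such that, for some unknown vectors $\theta_c$,
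$$v_c(\pi)\le\nu_c\quad\text{and}\quad|v_c(\pi)-\langle\phi_c(\pi),\theta_c\rangle|\le1/T\qquad\text{for all }c,\pi.\tag{1}$$

We first normalize the features. Among the vectors $\phi_c(\pi)$, choose a basis of their span with maximal volume, and pass to coordinates in this basis, padded with zeros. By Cramer's rule, $\phi_c(\pi)\in[-1,1]^d$. Each nonzero coordinate of the new $\theta_c$ is a value $\langle\phi_c(\pi),\theta_c\rangle$, so $\theta_c\in[-2\nu_c,2\nu_c]^d$.

Let $\iota=\ln(2T|A|)+d\ln(5dT)$ and
$$\Theta_c=\Big\{\theta\in\tfrac1{dT}\mathbb Z^d\cap[-2\nu_c,2\nu_c]^d:\ |\langle\phi_c(\pi),\theta\rangle|\le3\nu_c\text{ for all }\pi\in\Pi\Big\}.$$

> **Algorithm 1: UCB for additive returns.** In round $t$:
>
> 1. For each $c\in A$, let $\hat\theta_c$ minimize $\sum_{i<t}(Y_{c,i}-\langle\phi_c(\pi_i),\theta\rangle)^2$ over $\theta\in\Theta_c$.
> 2. Let $\Sigma_c=I+\sum_{i<t}\phi_c(\pi_i)\phi_c(\pi_i)^\top$ and $\beta_{c,t}(\pi)=11\sqrt{\nu_c\iota}\,\min\{1,\|\phi_c(\pi)\|_{\Sigma_c^{-1}}\}$.
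> 3. Play a policy $\pi_t\in\Pi$ that maximizes $\sum_{c\in A}\big(\langle\phi_c(\pi),\hat\theta_c\rangle+\beta_{c,t}(\pi)\big)$.

**Theorem 1.** *Assume (1), and run Algorithm 1 for at most $T$ rounds. For every $\pi\in\Pi$,*
$$\mathbb E\sum_t\sum_{c\in A}\big(v_c(\pi)-v_c(\pi_t)\big)\le5|A|+32\,\iota\sum_{c\in A}\sqrt{\nu_cT}.$$

## 4 Many User Types: Lower Bounds

We first build instances in which the return depends only on the category on which the user departs. We then show that an informed policy controls this category much better than a learner can.

### 4.1 The Hard Instances

Let
$$U=\frac{1-\epsilon}{\epsilon},\qquad J=\max\Big\{1,\Big\lfloor\frac1{100K\sqrt\lambda}\Big\rfloor\Big\},\qquad N_0=\min\{M,J^K\}.$$
Then $U\ge1$ and $N_0\ge(200K)^{-K}N$. The types form a set $X\subseteq\{0,\dots,J-1\}^K$ of size $N_0$, with the uniform prior.

An instance is specified by $\eta\in(0,1/16]$ and a *favorite* $\sigma_x\in[K]$ for each type. In the analysis we also allow $\sigma_x=0$, meaning that $x$ has no favorite. Put $\rho_{a,x}=1$ if $a=\sigma_x$, and $\rho_{a,x}=1+\eta$ otherwise. We set $P_{a,x}=u_{a,x}/(1+u_{a,x})$, where

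- if $\lambda\le1/8$, then $u_{a,x}=\frac U2(1+x_a/J)$, $\ \Lambda_{a,x}=\lambda(1+x_a/J)\rho_{a,x}$ and $W=U/(2\lambda)$;
- if $\lambda>1/8$, so that there is one type, then $u_{a,x}=U/\rho_{a,x}$, $\ \Lambda_{a,x}=1$ and $W=U$.

These are valid instances, since $u_{a,x}\le U$ and, in the first case, $\lambda\le\Lambda_{a,x}\le3\lambda$. In both cases,
$$P_{a,x}/D_{a,x}=W/\rho_{a,x},\qquad W\ge\max\{1,L/16\}.\tag{2}$$

### 4.2 Characterizing Good Policies

Let $\alpha^\pi_x(a)$ be the probability that, under $\pi$, a user of type $x$ whose favorite is $a$ departs on a recommendation of $a$. For $\sigma\in[K]^X$, define the *hit rate*
$$\alpha_\sigma(\pi)=\frac1{N_0}\sum_{x\in X}\alpha_x^\pi(\sigma_x).$$
The hit rate determines the expected return.

**Lemma 2.** *Every policy satisfies $\mathbb E[V^\pi]=\frac W{1+\eta}\big(1+\eta\,\alpha_\sigma(\pi)\big)$.*

The types are far enough apart to be identified before most users leave, which gives the next lemma.

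**Lemma 3.** *For every $\sigma\in[K]^X$, some policy has hit rate at least $3/4$.*

Since $W/(1+\eta)\ge L/17$, the two lemmas imply that
$$\frac1T\sum_{t=1}^T\mathbb E[\alpha_\sigma(\pi_t)]\le\frac58\quad\Longrightarrow\quad\mathbb E[R_T]\ge\frac{\eta LT}{136}.\tag{3}$$

### 4.3 Learning: regret lower bounds

Fix a type $x$ and the favorites of all other types. Write $\mathbb E_a$ for expectation when $\sigma_x=a$. A session, however long, carries only $O(\eta^2)$ information about the favorite. This yields the following bound.

**Lemma 4.** *Fix a learner and a finite sequence of user types in which $x$ appears $\tau$ times. Let $\Delta_a$ count the users of type $x$ who depart on category $a$. Then*
$$\frac1K\sum_{a=1}^K\mathbb E_a[\Delta_a]\le\frac\tau K+\frac{\eta\,\tau^{3/2}}{\sqrt K}.$$

Applied to a single user, the lemma shows that every fixed policy satisfies
$$\frac1K\sum_{a=1}^K\alpha_x^\pi(a)\le\frac9{16}.\tag{4}$$

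A return carries much less information than a session, because it does not reveal which type produced it.

**Lemma 5.** *Fix a policy, and let $Q_a$ be the law of its return on a random user when $\sigma_x=a$. Then $\mathrm{KL}(Q_0\|Q_a)\le64\eta^2/N_0^2$.*

**Theorem 6.** *Let $c_0=1/14000$. The following hold for all $K,M,\epsilon,\lambda$ and $T$.*

*(a) Every learner has $\mathbb E[R_T]\ge c_0L\min\{T,\sqrt{KN_0T}\}$ on some instance.*

*(b) Every return-only learner has $\mathbb E[R_T]\ge c_0L\min\{T,N_0\sqrt T\}$ on some instance.*

*(c) For every set $\Pi$ of fewer than $e^{N_0/32}$ policies, there is an instance on which $\mathbb E[V^\pi]\le\mathbb E[V^{\pi^*}]-c_0L$ for all $\pi\in\Pi$.*

*Proof.* Draw $\sigma$ uniformly from $[K]^X$.

(a) If $N_0>T$, keep only $T$ types, which does not change the claimed bound. So assume $N_0\le T$. The number $\tau_x$ of users of type $x$ is binomial with mean $T/N_0\ge1$. Hence $\mathbb E[\tau_x^2]\le2(T/N_0)^2$, and $\mathbb E[\tau_x^{3/2}]\le2(T/N_0)^{3/2}$ by Jensen's inequality.

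Condition on the sequence of types, apply Lemma 4 and sum over $x$. The expected fraction of users who depart on their favorite is at most
$$\frac1K+2\eta\sqrt{\frac T{KN_0}}.$$
For $\eta=\frac1{16}\min\{1,\sqrt{KN_0/T}\}$, this is at most $5/8$. Therefore (3) applies to some $\sigma$.

(b) Let $\eta=\frac1{96}\min\{1,N_0/\sqrt T\}$. Fix $x$ and the other favorites. By Lemma 5, the chain rule and Pinsker's inequality, the laws of $\pi_t$ under $\sigma_x=0$ and $\sigma_x=a$ are within total variation distance $\sqrt{32T}\,\eta/N_0\le1/16$. By (4),
$$\frac1K\sum_{a=1}^K\mathbb E_a[\alpha_x^{\pi_t}(a)]\le\mathbb E_0\Big[\frac1K\sum_{a=1}^K\alpha_x^{\pi_t}(a)\Big]+\frac1{16}\le\frac58.$$
Averaging over the other favorites, $x$ and $t$ shows that (3) applies to some $\sigma$.

(c) Let $\eta=1/16$. For a fixed $\pi$, the hit rate is an average of $N_0$ independent variables in $[0,1]$, and its mean is at most $9/16$ by (4). By Hoeffding's inequality, it reaches $11/16$ with probability at most $e^{-N_0/32}$. So for some $\sigma$, all policies in $\Pi$ have hit rate below $11/16$. By Lemmas 2 and 3, each of them loses at least $\frac L{17}\cdot\frac1{16}\cdot\frac1{16}\ge c_0L$. ∎

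For $\lambda\le1/8$, neither $\mathbf q$ nor $P$ depends on $\sigma$, so the bounds hold even if both are known. Taking $M=1$ also shows that the constant in the single-type bound of Ben-Porat et al. must grow at least as fast as $1/(\epsilon\lambda)$.

## 5 Many User Types: Matching Upper Bounds

We now show that no population is substantially harder than the one above. We partition the possible response counts into about $\lambda^{-K/2}$ cells. Whatever the policy, each type is likely to visit only polylogarithmically many cells, and the expected reward within a cell is nearly linear in polylogarithmically many features. Throughout this section,
$$B=\lceil10\ln(KLT)\rceil\ge14,\qquad H=\lceil LB\rceil,\qquad\delta=\frac1{4T^2},$$
$$g=17B^3,\qquad G=g^K,\qquad d=(60B)^{2K}.$$

### 5.1 Count Walks

Draw a user's responses in advance, as one i.i.d. sequence for each category. The $j$-th recommendation of $a$ reveals the $j$-th entry of sequence $a$.

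**Definition (Count walk).** A *state* is a pair $s=(n,k)$ that counts $n$ clicks and $k$ skips. The *count walk* of category $a$ lists the states of all prefixes of sequence $a$ that contain no departure, starting from $(0,0)$.

Count walks do not depend on the policy. While the user is present, the *joint state* $\mathbf s=(s_1,\dots,s_K)$ of her session has each $s_a$ on walk $a$.

A *profile* is a pair $y=(p,\Lambda)\in(0,1-\epsilon]\times[\lambda,1]$, so a type is given by $K$ profiles. For a state with $m=n+k$, put
$$f_y(s)=p^n\big((1-p)(1-\Lambda)\big)^k,\qquad\hat f(s)=(n/m)^n(k/m)^k,$$
$$I_y(s)=\ln\frac{\hat f(s)}{f_y(s)}=m\,\mathrm{kl}\Big(\frac nm\,\Big\|\,p\Big)+k\ln\frac1{1-\Lambda}\ \in[0,\infty].$$
Factors with exponent zero equal one, and terms with coefficient zero vanish.

The state $s$ is *typical* for $y$ if $m\le H$ and $I_y(s)\le B$. Since $\ln\frac1{1-\Lambda}\ge\lambda$, typical states lie in the box
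$$\mathcal S=\{(n,k):n\le H,\ k\le B/\lambda\}.$$
A user is *typical* if, for every $a$, all states on walk $a$ are typical for her $a$-th profile.

**Lemma 7.** *A user of any type is typical with probability at least $1-\delta$.*

We partition the box at the resolution of sampling noise. Let $\bar n$ denote the largest power of two not exceeding $n$, with $\bar0=0$.

**Definition (Tiles and cells).** Two states of $\mathcal S$ lie in the same *tile* if they have the same $(\bar n,\bar k)$ and, when $nk>0$, the same value of
$$\lfloor2w\ln(n/k)\rfloor,\qquad\text{where }w=\sqrt{\min\{\bar n,\bar k\}}.$$
A *cell* is a product $c=c_1\times\dots\times c_K$ of tiles. A type *fits* $c$ if every $c_a$ contains a state that is typical for the type's $a$-th profile.

**Lemma 8.**

*(i) There are at most $g/\sqrt\lambda$ tiles.*

*(ii) The typical states of any profile lie in at most $g$ tiles.*

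*(iii) If a tile contains a state that is typical for $y$, then $I_y\le5B$ on the whole tile.*

Let $\mathcal C$ be the set of cells, and let $\mathcal C^*$ be the unknown set of cells that some type of the instance fits. By (i) and (ii),
$$|\mathcal C|\le G\lambda^{-K/2},\qquad|\mathcal C^*|\le GN.\tag{5}$$

### 5.2 Characterizing the Expected Return

Let $\Pi$ be the finite set of policies that always recommend category 1 after iteration $H$. For a cell $c$, count the clicks in the first $H$ iterations immediately after which the joint state lies in $c$. Let $Y_c$ be this count divided by $H$, and let $v_c(\pi)=\mathbb E[Y_c]$.

Let $\tilde\pi\in\Pi$ agree with $\pi^*$ for $H$ iterations. A typical user visits only cells that her type fits. The expected number of clicks after iteration $H$ is at most $L(1-1/L)^H\le L\delta$. Hence, for every $A\subseteq\mathcal C$ and $\pi\in\Pi$,
$$\mathbb E[V^{\pi^*}]\le H\sum_{c\in\mathcal C^*}v_c(\tilde\pi)+2H\delta,\qquad\mathbb E[V^\pi]\ge H\sum_{c\in A}v_c(\pi).\tag{6}$$

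Theorem 1 requires features and upper bounds for the components $v_c$. The features come from Lemma 8(iii). On a cell, the likelihood ratio of two fitting types is the exponential of a bounded linear function, so it is close to a polynomial of low degree.

**Lemma 9.** *There are features $\phi_c:\Pi\to\mathbb R^d$, depending only on $K,\epsilon,\lambda,T$, such that every instance has vectors $\theta_c$ with $|v_c(\pi)-\langle\phi_c(\pi),\theta_c\rangle|\le\delta$ for all $c\in\mathcal C$ and $\pi\in\Pi$.*

The upper bounds come from a randomized policy that we call a *probe*. It draws $(j_1,\dots,j_K)$ uniformly from $[g]^K$. For $a=1,\dots,K$ in turn, it recommends $a$ until walk $a$ enters its $j_a$-th distinct tile, where the tile of the origin counts as the first. It then *reports* the current cell. If the user departs or a walk leaves $\mathcal S$ before this point, it reports nothing. Any remaining iterations use category 1.

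**Lemma 10.** *If a probe reports $c$ with probability $p_c$, then $v_c(\pi)\le Gp_c+\delta$ for every $\pi\in\Pi$.*

### 5.3 Learning: UCB-based regret bounds

> **Algorithm 2: Probe, then UCB** (for $N<T$).
>
> 1. Probe the first $T_0=\lceil\sqrt{NT}\rceil$ users. Let $Z_c$ be the number of reports of $c$.
> 2. Set $A=\{c:Z_c\ge1\}$, $\ \xi=\ln(2T|\mathcal C|)$ and $\nu_c=\min\{1,5G\xi Z_c/T_0\}$.
> 3. Serve the remaining users with Algorithm 1 on the components $(Y_c)_{c\in A}$, using the features of Lemma 9. If $A$ is empty, use any policy in $\Pi$.

**Theorem 11.** *There is an absolute constant $C$ such that the following hold.*

*(a) Some learner has $\mathbb E[R_T]\le B^{CK}L\min\{T,\sqrt{NT}\}$ on every instance.*

*(b) Some return-only learner has $\mathbb E[R_T]\le B^{CK}L\min\{T,\lambda^{-K/2}\sqrt T\}$ on every instance.*

*Proof.* Every learner has expected regret at most $LT$.

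(a) We may assume $N<T$ and run Algorithm 2. Since $\mathbb E[e^{-Z_c}]\le e^{-T_0p_c/2}$, Markov's inequality gives $T_0p_c\le2(Z_c+\xi)$ with probability at least $1-e^{-\xi}$. With probability at least $1-1/T$, this holds for all cells and all probed users are typical. The opposite event contributes at most $L$ to the expected regret of the remaining users.

On the good event, $A\subseteq\mathcal C^*$, and Lemma 10 gives
$$v_c(\pi)\le5G\xi\max\{Z_c,1\}/T_0\qquad\text{for all }c,\pi.$$
Together with Lemma 9, this verifies (1) for $c\in A$. By (5), the Cauchy–Schwarz inequality and $\sum_cZ_c\le T_0$,
$$\sum_{c\in A}\sqrt{\nu_c}\le G\sqrt{5\xi N},\qquad\sum_{c\in\mathcal C^*\setminus A}v_c(\tilde\pi)\le\frac{5G^2\xi N}{T_0}.$$
Now (6) and Theorem 1 yield
$$\mathbb E[R_T]\le LT_0+L+H\Big(2\delta T+\frac{5G^2\xi NT}{T_0}+5GN+32\,\iota G\sqrt{5\xi NT}\Big).$$
Each of $H/L$, $G$, $\xi$ and $\iota$ is at most $B^{O(K)}$, and $N\le\sqrt{NT}$. This proves (a).

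(b) If $|\mathcal C|>T$, the bound $LT$ suffices by (5). Otherwise, run Algorithm 1 with the single component $Y=\min\{V^\pi,H\}/H$ and $\nu=1$. As features, concatenate all the $\phi_c$, which gives dimension $d|\mathcal C|$. This learner is return-only.

Both $Y$ and $\sum_cY_c$ lie in $[0,1]$. They agree when the user is typical and departs within $H$ iterations, which fails with probability at most $2\delta$. By Lemma 9, the approximation error in (1) is therefore at most $(|\mathcal C|+2)\delta\le1/T$.

Every $\pi\in\Pi$ has $\mathbb E[V^\pi]\ge H\,\mathbb E[Y]$, and under $\tilde\pi$ we have $H\,\mathbb E[Y]\ge\mathbb E[V^{\pi^*}]-L\delta$. Theorem 1 bounds the regret by $H(5+32\iota\sqrt T)+TL\delta$, where now $\iota\le B^{O(K)}\lambda^{-K/2}$. ∎

Since $N_0\ge(200K)^{-K}N$, Theorems 6 and 11 establish the three claims of the introduction.

## 6 Conclusions and Discussion

For any fixed number of categories, we determined the minimax regret of departing bandits up to logarithmic factors, with arbitrarily many types and uncertain departure. The two causes of long sessions have different prices. Frequent clicking only rescales the regret. Tolerance of no-clicks also increases the number of groups that the optimal policy can tell apart, and the learner pays the square root of that number. The short candidate lists and return-only updates that suffice for two impatient types cannot attain the optimal rate in general.

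Several questions remain. Our upper and lower bounds differ by a factor that is at least exponential in $K$, so they do not settle the case of many categories. The return-only rate is open for $M\ll\lambda^{-K/2}$. We do not know whether the optimal rate can be attained in polynomial time for fixed $K$. Finally, our hard instances hide the favorites in $\Lambda$, and the rate may be smaller when departure probabilities are known.

## Appendix A. UCB Policy for Additive Returns: Proofs from Section 3

**Proof of Theorem 1.** Fix a component and drop the subscript $c$. Round the coordinates of the true parameter toward zero to obtain $\theta^\circ\in\frac1{dT}\mathbb Z^d$. Then $|\langle\phi(\pi),\theta^\circ\rangle-v(\pi)|\le2/T\le2\nu$ for all $\pi$, so $\theta^\circ\in\Theta$. Also, $|\Theta|\le(5dT)^d$.

Let $\zeta_i=Y_i-v(\pi_i)$ and $r_i(\theta)=\langle\phi(\pi_i),\theta\rangle-v(\pi_i)$. Given the past and $\pi_i$, the noise $\zeta_i$ has mean zero, absolute value at most $1$, and variance at most $v(\pi_i)\le\nu$. For $\theta\in\Theta$ we have $|r_i(\theta)|\le4\nu$.

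Take $\gamma=1/(12\nu)$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{\pm2\gamma\zeta_ir_i(\theta)}\mid\text{past},\pi_i\big]\le e^{4\gamma^2\nu\,r_i(\theta)^2}=e^{\gamma\,r_i(\theta)^2/3}.$$
Apply the maximal inequality for nonnegative supermartingales, with a union bound over signs, components and $\Theta$. With probability at least $1-1/T$, for all components, rounds $t$ and $\theta\in\Theta$,
$$\Big|2\sum_{i<t}\zeta_ir_i(\theta)\Big|\le\frac13\sum_{i<t}r_i(\theta)^2+12\nu\iota.$$
The failure event contributes at most $|A|$ to the expectation. Assume from now on that it does not occur.

The estimate $\hat\theta$ minimizes $\sum_{i<t}\big(r_i(\theta)^2-2\zeta_ir_i(\theta)\big)$ over $\Theta$. Comparing it with $\theta^\circ$ gives
$$\sum_{i<t}r_i(\hat\theta)^2\le2\sum_{i<t}r_i(\theta^\circ)^2+36\nu\iota.$$
We have $\sum_{i<t}r_i(\theta^\circ)^2\le4/T\le4\nu$ and $\iota\ge d$. Therefore
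$$\|\hat\theta-\theta^\circ\|_\Sigma^2\le16d\nu^2+2\sum_{i<t}r_i(\hat\theta)^2+2\sum_{i<t}r_i(\theta^\circ)^2\le16d\nu^2+24\nu+72\nu\iota\le112\nu\iota.$$
The definition of $\Theta$ also gives $|\langle\phi(\pi),\hat\theta-\theta^\circ\rangle|\le6\nu$. Combining this with the Cauchy–Schwarz inequality,
$$|\langle\phi(\pi),\hat\theta\rangle-v(\pi)|\le\beta_t(\pi)+2/T\qquad\text{for all }\pi.$$
By the choice of $\pi_t$, the regret in round $t$ is at most $2\sum_c\beta_{c,t}(\pi_t)+4|A|/T$.

Each round multiplies $\det\Sigma$ by $1+\|\phi(\pi_t)\|_{\Sigma^{-1}}^2$. The trace of $\Sigma$ never exceeds $d(1+T)$, so $\det\Sigma\le(1+T)^d$. Using $\min\{1,z\}\le2\ln(1+z)$, we get
$$\sum_t\min\{1,\|\phi(\pi_t)\|^2_{\Sigma^{-1}}\}\le2d\ln(1+T)\le2\iota.$$
Thus $2\sum_t\beta_{c,t}(\pi_t)\le22\sqrt{\nu_c\iota}\sqrt{2\iota T}\le32\iota\sqrt{\nu_cT}$. Summing over $c$ proves the theorem. ∎

## Appendix B. Lower Bounds: Proofs from Section 4

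**Proof of Lemma 2.** Fix the type $x$, and let $m_a\le L$ be the expected number of recommendations of $a$. The expected number of clicks on $a$ is $P_{a,x}m_a$. The probability of departing on $a$ is $D_{a,x}m_a$, and these probabilities sum to one. By (2), the expected return is
$$\sum_a\frac W{\rho_{a,x}}D_{a,x}m_a=W\alpha_x^\pi(\sigma_x)+\frac W{1+\eta}\big(1-\alpha_x^\pi(\sigma_x)\big).$$
Averaging over $x$ gives the claim. ∎

**Proof of Lemma 3.** If $J=1$, always recommend the favorite of the only type. Otherwise $\lambda\le1/8$ and $J\le1/(100K\sqrt\lambda)$. Let $b=256KJ^2$.

Recommend each category $a$ in turn until it has produced $b$ no-clicks, and let $\hat u_a$ be its number of clicks divided by $b$. Round $\hat u_a$ to the nearest of the $J$ possible click odds, which gives an estimate $\hat x_a$. Then recommend $\sigma_{\hat x}$ forever, or any category if $\hat x\notin X$.

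Draw the click outcomes separately from the departure decisions, so that $\hat u_a$ is defined even if the user leaves. The test includes $Kb$ no-clicks. She therefore departs during it with probability at most $3\lambda Kb=768K^2J^2\lambda\le1/8$.

Each $\hat u_a$ averages $b$ independent geometric variables with mean $u_{a,x}$ and variance $u_{a,x}(1+u_{a,x})\le2U^2$. The possible odds are spaced $U/(2J)$ apart. By Chebyshev's inequality,
$$\Pr[\hat x_a\ne x_a]\le\frac{2U^2/b}{(U/4J)^2}=\frac1{8K}.$$
With probability at least $3/4$, the user survives the test and is identified correctly. She then departs on her favorite. ∎

**Proof of Lemma 4.** The instances with $\sigma_x=0$ and $\sigma_x=a$ differ only in how type $x$ responds to category $a$. Let $D^0$ and $D$ be the respective values of $D_{a,x}$, so that $D\le D^0\le(1+\eta)D$. We first bound the divergence of one such response.

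If $\lambda\le1/8$, let $\Lambda\le1/4$ be the value of $\Lambda_{a,x}$ when $\sigma_x=a$. The divergence is
$$(1-P_{a,x})\,\mathrm{kl}\big((1+\eta)\Lambda\,\|\,\Lambda\big)\le\frac{\eta^2D}{1-\Lambda}\le2\eta^2D^0.$$
If $\lambda>1/8$, then $D=1/(1+U)\le1/2$, and the divergence is $\mathrm{kl}(D^0\|D)\le\eta^2D/(1-D)\le2\eta^2D^0$.

Under $\sigma_x=0$, the expected number of recommendations of $a$ to type $x$ is $\mathbb E_0[\Delta_a]/D^0$. The total number of iterations has finite mean, so the chain rule bounds the divergence between the two interactions by $2\eta^2\mathbb E_0[\Delta_a]$. Since $0\le\Delta_a\le\tau$, Pinsker's inequality gives
$$\mathbb E_a[\Delta_a]\le\mathbb E_0[\Delta_a]+\tau\eta\sqrt{\mathbb E_0[\Delta_a]}.$$
Average over $a$, using $\sum_a\Delta_a=\tau$ and the concavity of the square root. ∎

**Proof of Lemma 5.** By (2), a response that is not a skip is a departure with probability
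$$h=\frac1{1+W}\le\frac12\qquad\text{or}\qquad h'=\frac{1+\eta}{1+\eta+W},$$
according to whether the category is the favorite. These numbers satisfy $h\le h'\le(1+\eta)h$ and $(1-h)/(1-h')=1+\eta h$.

After $n$ clicks, another response that is not a skip occurs almost surely. Hence $\Pr[V^\pi=n\mid V^\pi\ge n]\in[h,h']$ for every type and every value of its favorite, including $0$. Put $\underline Q(n)=h(1-h')^n$. Conditioned on any type,
$$\underline Q(n)\le\Pr[V^\pi=n]\le h'(1-h)^n\le e^{\eta(1+hn)}\,\underline Q(n).$$

The mixtures $Q_0$ and $Q_a$ are both at least $\underline Q$, and they differ in one component of weight $1/N_0$. By convexity, $e^{\eta z}-1\le4\eta e^{z/4}$ for $z\ge0$. Also, $\underline Q(n)\le he^{-hn}$. Bounding KL by the $\chi^2$ divergence,
$$\mathrm{KL}(Q_0\|Q_a)\le\frac1{N_0^2}\sum_{n\ge0}\underline Q(n)\big(e^{\eta(1+hn)}-1\big)^2\le\frac{16\sqrt e\,\eta^2}{N_0^2}\cdot\frac h{1-e^{-h/2}}.$$
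The last fraction is at most $16/7$ for $h\le1/2$, which gives the claim. ∎

## Appendix C. Matching Upper Bounds: Proofs from Section 5

**Proof of Lemma 7.** A walk with profile $y$ contains a state with $m>H$ with probability at most $(1-1/L)^H\le e^{-B}$. It passes through a given state $s$ with probability
$$\binom mnf_y(s)=\binom mn\hat f(s)\,e^{-I_y(s)}\le e^{-I_y(s)}.$$
At most $(H+1)^2\le4L^2B^2$ states have $m\le H$, and $B^2\le e^{B/2}$. So a user is atypical with probability at most
$$5KL^2B^2e^{-B}\le5KL^2(KLT)^{-5}\le\delta,$$
where the last step uses $K,L\ge2$. ∎

**Proof of Lemma 8.** Each of $\bar n$ and $\bar k$ takes at most $2+\log_2H\le B$ values. A pair $(\bar n,\bar k)$ with a zero entry gives one tile. When $nk>0$, write $\hat p=n/m$, so that $\operatorname{logit}\hat p=\ln(n/k)$, and let
$$\omega=m\hat p(1-\hat p)=nk/m\in[w^2/2,\,2w^2].$$
We use the fact that shifting $\operatorname{logit}p$ by $z$ changes $p(1-p)$ by a factor between $e^{-|z|}$ and $e^{|z|}$.

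(i) Given $(\bar n,\bar k)$, the number $2w\ln(n/k)$ ranges over an interval of length $4w\ln2<3w$. This gives at most $3w+2\le5\sqrt{B/\lambda}$ tiles for each of at most $B^2$ pairs.

(ii) Let $s$ be typical for $(p,\Lambda)$, with $nk>0$. Regard $m\,\mathrm{kl}(\hat p\|p)$ as a function of $z=\operatorname{logit}p-\operatorname{logit}\hat p$. The function and its derivative vanish at $0$, and its second derivative is $mp(1-p)\ge\omega e^{-|z|}$. Integrating twice and using $e^{-|z|}\ge(2-|z|)/(2+|z|)$,
$$B\ge\omega\big(e^{-|z|}+|z|-1\big)\ge\frac{\omega z^2}{2+|z|}.$$
Hence $|z|\le B/\omega+\sqrt{2B/\omega}\le4B/w$. So $2w\ln(n/k)$ lies within $8B$ of $2w\operatorname{logit}p$. This allows at most $16B+2\le17B$ tiles for each pair $(\bar n,\bar k)$.

(iii) Let $s$ be typical for $y=(p,\Lambda)$, and let $s'=(n',k')$ lie in the same tile. Then $m'\le2m$ and $k'\le2k$. If $nk=0$, the two states have the same zero coordinates, and $I_y(s')\le2I_y(s)$.

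Otherwise, the logits of $\hat p$ and $\hat p'=n'/m'$ differ by at most $1/(2w)$. Therefore
$$|\hat p'-\hat p|\le\hat p(1-\hat p)\big(e^{1/(2w)}-1\big)\le\hat p(1-\hat p)/w.$$
In particular, $\hat p''=2\hat p-\hat p'$ lies in $[0,1]$. The function $\mathrm{kl}(\cdot\|p)-\mathrm{kl}(\cdot\|\hat p)$ is affine, so
$$\mathrm{kl}(\hat p'\|p)+\mathrm{kl}(\hat p''\|p)=2\,\mathrm{kl}(\hat p\|p)+\mathrm{kl}(\hat p'\|\hat p)+\mathrm{kl}(\hat p''\|\hat p)\le2\,\mathrm{kl}(\hat p\|p)+\frac{2\hat p(1-\hat p)}{w^2}.$$
Drop the second term on the left and multiply by $m'\le2m$. Together with $k'\le2k$, this gives
$$I_y(s')\le4I_y(s)+4\omega/w^2\le4B+8\le5B.\qquad∎$$

**Proof of Lemma 9.** Fix a cell $c$. We construct features that work for every single type, that is, for every $K$-tuple of profiles. The vector $\theta_c$ of a population is then the $\mathbf q$-average of the vectors of its types.

If a type does not fit $c$, then $Y_c=0$ for its typical users. By Lemma 7, the zero vector has error at most $\delta$ for this type, whatever the features. If no $K$-tuple of profiles fits $c$, we are done. Otherwise fix one that does, independently of the instance, and call it $o$.

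For a type $x$ with profiles $y_1,\dots,y_K$, let $F_x(\mathbf s)=\prod_af_{y_a}(s_a)$. Consider the departure-free histories of length at most $H$ that are consistent with $\pi$, end in a click, and have joint state $\mathbf s$. Let $\kappa_\pi(\mathbf s)$ be their number divided by $H$. Each has probability $F_x(\mathbf s)$, so
$$\mathbb E[Y_c\mid x]=\sum_{\mathbf s\in c}\kappa_\pi(\mathbf s)F_x(\mathbf s).\tag{7}$$

Suppose $x$ fits $c$, and let $\Gamma=5KB$. By Lemma 8(iii), both $F_x$ and $F_o$ lie between $e^{-\Gamma}\prod_a\hat f(s_a)$ and $\prod_a\hat f(s_a)$ on $c$. Thus $\ell=\ln(F_x/F_o)$ satisfies $|\ell|\le\Gamma$ on $c$.

On $c$, the function $\ell$ is linear in the $2K$ counts. If $x$ or $o$ has $\Lambda=1$ in category $a$, then positivity forces $k_a=0$ throughout $c$, and we omit that count.

Let $S$ be the Taylor polynomial of the exponential of degree $8\Gamma-1$. For $|z|\le\Gamma$,
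$$\frac{|e^z-S(z)|}{e^z}\le e^{2\Gamma}\frac{\Gamma^{8\Gamma}}{(8\Gamma)!}\le e^{2\Gamma}(e/8)^{8\Gamma}\le e^{-6\Gamma}\le\delta.$$
The terms of (7) are nonnegative and sum to at most one. Replacing $F_x$ by $F_o\cdot S(\ell)$ therefore changes the sum by at most $\delta$.

The new sum is a linear combination, with coefficients independent of $\pi$, of the quantities
$$\sum_{\mathbf s\in c}\kappa_\pi(\mathbf s)F_o(\mathbf s)\,\mu(\mathbf s),$$
where $\mu$ ranges over the monomials of degree at most $8\Gamma$ in the $2K$ counts. These quantities are our features. Their number is
$$\binom{40KB+2K}{2K}\le\big(e(20B+1)\big)^{2K}\le d.\qquad∎$$

**Proof of Lemma 10.** Let $E_c$ be the event that the user is typical and, for every $a$, walk $a$ visits the tile $c_a$. This event does not depend on the policy. If $Y_c>0$, then either $E_c$ occurs or the user is atypical. By Lemma 7, $v_c(\pi)\le\Pr[E_c]+\delta$.

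On $E_c$, each walk stays in $\mathcal S$ and visits at most $g$ tiles, by Lemma 8(ii). So $c_a$ is the $j_a$-th distinct tile of walk $a$ for some $j_a\in[g]$. The probe draws its indices independently of the user. It draws exactly these indices with probability $1/G$, and in that case it reports $c$. Hence $p_c\ge\Pr[E_c]/G$. ∎
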